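# A two-harmonic response to food limits the worst-case accuracy of minimal models of peripheral clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Circadian tissues contain very many cellular oscillators, yet their response to light and food is usually predicted from a few macroscopic variables. Huang, Zhang and Braun describe a central and a peripheral population by four variables. We ask how much can be gained by using $d$ variables instead. We work with their noise-free, infinite-population model, in which the response to food has a first and a second harmonic. We measure the worst-case error in the peripheral order parameter over bounded, nonnegative meal schedules, and allow any reduction whose state depends continuously on the schedule.

Over a fixed horizon, the smallest possible error is $d^{-2}$ up to logarithmic factors. This holds at all coupling strengths, for a class of initial states that includes incoherence. Long horizons can be much harder. Suppose that peripheral cells act neither on one another nor on the central clock, and that their frequency spread and central drive are small enough. Then every finite-dimensional reduction is eventually almost as inaccurate as always predicting zero. With all couplings present, the same failure occurs for each fixed $d$ when frequency spread, coupling and light are scaled down together. By contrast, four variables are exact for sinusoidal responses and an incoherent start.

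## 1 Introduction

In mammals, a central clock in the brain follows the light cycle, while clocks in other organs respond both to the brain and to feeding [1]. Each clock is a large population of cells with unequal periods. Predicting its response to a new schedule becomes practical once the population is replaced by a few collective variables.

The standard tool is the Ott–Antonsen ansatz [2], which has been used to explain the east–west asymmetry of jet lag [3]. Huang, Zhang and Braun [4] applied it to a central and a peripheral population and obtained four equations. They found that a well-timed meal shortens recovery, and raised the optimization of meal schedules as a next step. Such an optimization needs a reduction that is reliable across all the schedules being compared.

The phase response curves in [4] have two harmonics, whereas the ansatz is exact for one [5, 9]. Indeed, let $z_n$ be the $n$th circular moment of the peripheral cells of a given frequency. In the notation of Section 2, a state with $z_n=z_1^n$ for all $n\ge1$ satisfies
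$$\frac{d}{dt}(z_2-z_1^2)=A_2e^{-i\zeta_2}F(t)\,(1-|z_1|^2).$$
A meal therefore takes the population off the ansatz, and the four equations are an approximation. Could a better closure, or a few more variables, remove the error?

Several other closures are available. They include the $m^2$ ansatz used in circadian modeling [5, 6] and descriptions of identical oscillators with Cauchy noise [8, 9]. For the latter setting, Tokunaga [9] gives a quasistationary argument and simulations indicating that the error falls geometrically with the number of moments. The method has been extended to weak Gaussian heterogeneity [10]. On the negative side, Goldobin and Dolmatova [7] showed that the Ott–Antonsen ansatz is the only admissible finite truncation of the circular cumulant series. The closest work to ours is that of Ott, Platig, Antonsen and Girvan [11]. They found that two nonsinusoidal pulses produce a delayed echo, so that the order parameter does not determine its own future. These results concern particular closures. We know of no earlier bound on the error of all reductions of a given dimension for these populations.

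We give three such results, each for the worst case over meal schedules. First, for suitable initial states and a fixed horizon, we show that accuracy $\varepsilon$ costs $\varepsilon^{-1/2}$ variables up to logarithms. This covers the default parameters of [4]. Second, we treat nearly identical, weakly driven peripheral cells without mutual coupling or feedback. From an incoherent start, the number of variables needed for error $1/2$ over a horizon $T$ lies between constant multiples of $T/\log T$ and $T$. Third, we restore all couplings and show that no fixed number of variables beats the trivial prediction in the limit of weak heterogeneity, coupling and light.

## 2 Method: comparing the cell populations with their reductions

We use the continuum limit of the model in [4], written along trajectories. The populations are $P=F$ (peripheral) and $P=L$ (central). A cell is labeled by its frequency $\omega$ and initial phase $\theta$. The labels have law $\mu_P$, with expectation $\mathbb E_P$, and $\omega$ has the Lorentzian density $g_P$ with center $\omega_P>0$ and half-width $\gamma_P>0$. The phases obey
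$$
\begin{aligned}
\dot\phi^F&=\omega+\operatorname{Im}(H_Fe^{-i\phi^F})+F(t)M(\phi^F),& H_F&=K_{FF}Z_F+K_{LF}e^{i\alpha}Z_L,\\
\dot\phi^L&=\omega+\operatorname{Im}(H_Le^{-i\phi^L})+L(t)Q(\phi^L),& H_L&=K_{LL}Z_L+K_{FL}e^{-i\alpha}Z_F,
\end{aligned}\tag{1}
$$
where $Z_P=\mathbb E_Pe^{i\phi^P}$ and the coupling constants are nonnegative. The response to food is
$$M(\phi)=\sigma_F-A_1\sin(\phi+\zeta_1)-A_2\sin(2\phi+\zeta_2)=\sum_{|k|\le2}m_ke^{ik\phi},$$
and $Q$ is any real trigonometric polynomial of degree at most two.

**We assume throughout that $A_1A_2\neq0$.** In [4], $A_1=0.4$ and $A_2=0.2$. The light $L$ is a fixed bounded measurable function. A *schedule* is a measurable function $F$ with values in $[0,F_{\max}]$, where $F_{\max}>0$ is arbitrary but fixed.

Our first result also assumes that the initial moments $z_n^P(\omega)=\mathbb E_P[e^{in\theta}\mid\omega]$ satisfy
$$z_n^P\in L^2(\mathbb R,d\omega)\qquad(1\le n\le5,\ P=F,L).\tag{2}$$
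This holds for the *incoherent* state, in which $\theta$ is uniform and independent of $\omega$. It also holds for Kuramoto's partially locked states, for which $z_n=O(|\omega|^{-n})$.

A *reduction with $d$ variables* assigns to each schedule a state $X(t)\in\mathbb R^d$ and a prediction $\widehat Z(t)\in\mathbb C$, subject to two requirements:

1. $X(s)$ depends only on $F|_{[0,s]}$, and does so continuously in the $L^1$ norm;
2. for $t\ge s$, $\widehat Z(t)$ is determined by $s$, $t$, $X(s)$ and $F|_{[s,t]}$.

The reduction may be tailored to the parameters, the light, the initial state and the horizon. Any system $\dot X=f(t,X,F)$, $\widehat Z=h(t,X)$ qualifies if its solutions do not blow up and $f$ is locally Lipschitz in $(X,F)$, uniformly in $t$. Our upper bounds use such systems. Continuity is required because otherwise one real number could encode the whole past.

The smallest worst-case error is
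$$\mathcal E_d(T)=\inf_{\text{reductions}}\ \sup_F\ \sup_{0\le t\le T}|Z_F(t)-\widehat Z(t)|.$$
It is nonincreasing in $d$ and nondecreasing in $T$. The prediction $\widehat Z=0$ gives $\mathcal E_d(T)\le1$. If $M$ and $Q$ had no second harmonic, [2] would give $\mathcal E_4(T)=0$ for an incoherent start.

Our lower bounds use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [12].

**Lemma 1.** *Suppose that a reduction with $d$ variables has error at most $\varepsilon$ on $[0,T]$. Let $F_p^1,\dots,F_p^k$ be schedules on $[0,s]$ that depend continuously on $p\in S^{kd}$. Then there is a $p$ with the following property. For every $i$, the schedules $F_p^i$ and $F_{-p}^i$, followed by any common continuation, give values of $Z_F$ within $2\varepsilon$ of each other on $[s,T]$.*

*Proof.* The $k$ states at time $s$ define a continuous map $S^{kd}\to\mathbb R^{kd}$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm p$. The subsequent predictions then coincide. ∎

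## 3 Results: bounds on the number of variables

**Theorem 1 (fixed horizon).** *Assume (2). For any coupling constants and any $T>0$, there are $c,C>0$ such that*
$$\frac{c}{d^2(\log d)^6}\le\mathcal E_d(T)\le\frac{C(\log d)^5}{d^2}\qquad(d\ge2).$$

**Theorem 2 (long horizon).** *Let $K_{FF}=K_{FL}=0$ and $0<\varepsilon<1$. The following hold with $C$ independent of $d$ and $T$.*

*(a) There is $w_0>0$, depending only on $\varepsilon,M,\omega_F,F_{\max}$, such that if $\gamma_F,K_{LF}\le w_0$, then for any initial phases*
$$\mathcal E_d(T)\ge1-\varepsilon\qquad(d\ge2,\ T\ge Cd\log d).$$

*(b) If the peripheral cells start incoherent, then $\mathcal E_d(T)\le\varepsilon$ whenever $T\ge1$ and $d\ge CT$.*

**Theorem 3 (all couplings, weak limit).** *Fix the parameters and the light. Multiply $\gamma_F$, $\gamma_L$, the four coupling constants and $L$ by $\lambda>0$, leaving $\omega_F,\omega_L,\alpha,M,Q,F_{\max}$ unchanged. For every $d\ge1$ and $\varepsilon>0$, there are $\lambda_0,C>0$ such that for any initial phases*
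$$\mathcal E_d(T)\ge1-\varepsilon\qquad(\lambda<\lambda_0,\ T\ge C\log(1/\lambda)).$$

Sections 3.1 and 3.2 prove Theorem 1. Section 3.3 constructs the schedules used to prove Theorem 2 in Section 3.4 and Theorem 3 in Section 3.5.

### 3.1 Echoes of past meals

The echo computed in [11] for an incoherent population has a corner at its peak. We show that this corner survives light and coupling, and that it lets later meals detect fine details of earlier ones.

Take $\tau\le\min(1,T)$ small. Write each phase as $\theta+\omega t+\psi$, and write the coupling terms as expectations of sines of phase differences. For complex inputs with $|F|\le4$, the right-hand side for $\psi$ is holomorphic, bounded and Lipschitz on the set $\sup|\psi|\le1$. For small $\tau$, Picard iteration contracts on this set. Thus, if $F$ is a linear combination of fixed bounded functions, the phases on $[0,\tau]$ are holomorphic in the coefficients, uniformly over cells, and $|Z_F|\le e$.

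Let $N\ge1$ and $\ell=\tau/(8N)$. Cut $[0,\tau/2]$ into $2N$ intervals of length $2\ell$, and let $\Lambda_j$ be the tent function of height $\ell$ on the $j$th interval. For $u\in[-1,1]^{2N}$, put
$$U=\sum_ju_j\Lambda_j,\qquad V(t)=U(2t-\tau),\qquad x=U',\qquad y=V'.$$
Then $V$ is supported in $[\tau/2,3\tau/4]$, and $|U|,|V|\le\ell$, $|x|\le1$, $|y|\le2$. For the signed input $F=ax+by$, define
$$B(x,y)=\partial_a\partial_bZ_F(\tau)\big|_{a=b=0}.$$

**Lemma 2.** *With an implied constant independent of $\tau$, $N$ and $u$,*
$$B(x,y)=2\gamma_F\,m_1m_{-2}\int U^2\,dt+O(\ell^2\tau^{3/2}).$$

*Proof.* Phases refer to peripheral cells unless stated otherwise. Subscripts $a,b$ denote derivatives at $a=b=0$. We write $\|\cdot\|$ for the norm of $L^2(\mu_F)$ and $\langle\omega\rangle=1+|\omega|$.

*Step 1: the unperturbed motion.* For $F=0$, put
$$v(t,\phi)=\operatorname{Im}(H_F(t)e^{-i\phi}),\qquad J(t)=\exp\int_0^tv'(s,\phi(s))\,ds,$$
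where primes on $v$ denote phase derivatives. Both order parameters satisfy
$$|Z_P(t)-Z_P(s)|\le\mathbb E_P\min\{2,(|\omega|+C)|t-s|\}\le C|t-s|^{3/4}.$$
For $|\omega|\ge1$, cut $[0,t]$ into intervals of length $2\pi/|\omega|$ and a shorter remainder. On each full interval, $v$ and $v'$ along the trajectory differ by $O(|\omega|^{-3/4})$ from sinusoids with integral zero. Hence, for all $\omega$,
$$\phi(t)-\theta-\omega t=O(\langle\omega\rangle^{-3/4}),\qquad J(t)-1=O(\langle\omega\rangle^{-3/4}).\tag{3}$$

For $R\in\{M,M'\}$ and $j\in\{0,1\}$, integration by parts and (3) give
$$\int_0^t\frac{xR(\phi)}{J^j}\,ds=\frac{U(t)R(\phi(t))}{J(t)^j}-\omega\int_0^tU(s)R'(\theta+\omega s)\,ds+O(\ell\tau\langle\omega\rangle^{1/4}).\tag{4}$$
The three terms have norms $O(\ell)$, $O(\ell\sqrt\tau)$ and $O(\ell\tau)$. The middle estimate is Plancherel's theorem, since $R'$ has no constant term and $\omega^2g_F$ is bounded. The same statements hold with $(y,V)$ in place of $(x,U)$.

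Define
$$\xi=\int_0^\tau xM(\theta+\omega s)\,ds,\qquad\eta=\int_0^\tau yM(\theta+\omega s)\,ds,\qquad\eta'=\partial_\theta\eta.$$
The same integration by parts shows that all three have norm $O(\ell\sqrt\tau)$, and that $|\xi|\le C\ell\tau|\omega|$.

*Step 2: first variations.* Put $v_a=\operatorname{Im}((\partial_aH_F)e^{-i\phi})$ and $h_a=|\partial_aZ_F|+|\partial_aZ_L|$. Define $v_b,v_{ab},h_b,h_{ab}$ likewise. Then
$$\frac{\phi_a}{J}=\int_0^t\frac{xM(\phi)+v_a}{J}\,ds.$$
For central cells, $|\phi_a^L|\le C\int_0^th_a$. By (4), $h_a\le C\ell+C\int_0^th_a$, so Gronwall's inequality gives $h_a=O(\ell)$. Since $U$ vanishes after $\tau/2$, a second use of (4) gives
$$\|\phi_a/J-\xi\|=O(\ell\tau),\qquad\|\phi_a\|+h_a=O(\ell\sqrt\tau)\qquad(t\ge\tau/2).\tag{5}$$
Similarly, $\phi_b$ and $h_b$ vanish before $\tau/2$, and
$$\|\phi_b\|+h_b=O(\ell),\qquad\|\phi_b(\tau)/J(\tau)-\eta\|=O(\ell\tau).\tag{6}$$
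Both first variations of the central phases are uniformly $O(\ell\tau)$.

*Step 3: the mixed variation.* It vanishes before $\tau/2$. Afterwards,
$$\frac{\phi_{ab}}J=\int_{\tau/2}^t\frac{yM'(\phi)\phi_a+v''\phi_a\phi_b+v_b'\phi_a+v_a'\phi_b+v_{ab}}J\,ds.$$
By (5), (6) and the Cauchy–Schwarz inequality, the three middle terms contribute $O(\ell^2\tau^{3/2})$ in $L^1(\mu_F)$.

For the first term, let $\Psi(t)=\int_0^tyM'(\phi)\,ds$. By (4), $\|\Psi(t)\|=O(\ell)$ and $\|\Psi(\tau)-\eta'\|=O(\ell\tau)$. After $\tau/2$, the time derivative of $\phi_a/J$ is $v_a/J=O(\ell\sqrt\tau)$. Integration by parts therefore gives
$$\phi_{ab}=\Psi\phi_a+O\Big(\ell^2\tau^{3/2}+\int_0^th_{ab}\Big)\quad\text{in }L^1(\mu_F).$$
The corresponding equation for central cells has no food term and gives $\phi^L_{ab}=O(\ell^2\tau^2+\int_0^th_{ab})$.

For each population, $\partial_a\partial_bZ=\mathbb E[e^{i\phi}(i\phi_{ab}-\phi_a\phi_b)]$. Gronwall's inequality now yields $h_{ab}=O(\ell^2\sqrt\tau)$. At $t=\tau$ we obtain
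$$B=\mathbb E_F\big[e^{i\phi}(iJ\xi\eta'-J^2\xi\eta)\big]+O(\ell^2\tau^{3/2}).$$
Because $\|\langle\omega\rangle^{-3/4}\xi\|=O(\ell\tau)$, (3) lets us replace $\phi$ by $\theta+\omega\tau$ and $J$ by $1$ within the same error.

*Step 4: the corner.* Write $\hat x(\nu)=\int x(s)e^{i\nu s}ds$. Since $x$ and $y$ have integral zero, expansion in harmonics gives
$$B=-\sum_{k,l\in\{\pm1,\pm2\}}(1+l)m_km_l\int g_F\,z^F_{1+k+l}\,e^{i\omega\tau}\hat x(k\omega)\hat y(l\omega)\,d\omega+O(\ell^2\tau^{3/2}),$$
where $z_0=1$ and $z_{-n}=\overline{z_n}$. If $1+k+l\ne0$, then (2) bounds the integral by
$$C\|z^F_{1+k+l}\|_{L^2}\,\|\hat U\|_{L^\infty}\,\|\hat V\|_{L^2}=O(\ell^2\tau^{3/2}).$$

The remaining pairs are $(k,l)=(1,-2)$ and $(-2,1)$. Let $G(t)=\int g_Fe^{i\omega t}d\omega=e^{i\omega_Ft-\gamma_F|t|}$. For these pairs the integral equals
$$kl\iint U(s)V(s')\,G''(\tau+ks+ls')\,ds\,ds'.$$
The distribution $G''$ is $-2\gamma_F\delta_0$ plus a bounded function, and the bounded part contributes $O(\ell^2\tau^2)$. For $(-2,1)$, the argument of $G''$ is at least $\tau/2$, so the point mass contributes nothing. For $(1,-2)$, it contributes
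$$4\gamma_F\int U(2s'-\tau)V(s')\,ds'=2\gamma_F\int U^2.$$
This proves the lemma. ∎

If at least $N$ coordinates of $u$ equal $\pm1$, then $\int U^2\ge2N\ell^3/3=\tau\ell^2/12$. Also $|m_1m_{-2}|=|A_1A_2|/4>0$. We can therefore fix $\tau$, independently of $N$, so that for all such $u$,
$$|B(x,y)|\ge cN^{-2}.\tag{7}$$

It remains to pass from this derivative to actual meals. Taking the meals very small would lose a power of $N$. Instead, we make the reduction confuse two histories at several meal sizes at once.

*Proof of the lower bound in Theorem 1.* Consider a reduction with $d$ variables and error $\varepsilon$. Put $n=\lceil2\log_2d\rceil$ and $N=(2n+1)d$.

View $S^N$ as the unit sphere of real polynomials $p$ of degree at most $N$. At least $N$ of the values $p(1),\dots,p(2N)$ are nonzero. By compactness, the $N$th largest of their moduli is at least some $\delta_N>0$. Let $u_j(p)$ be $p(j)/\delta_N$, clipped to $[-1,1]$. The map $p\mapsto u(p)$ is odd and continuous, and its waveforms $x_p,y_p$ satisfy (7).

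Let $a_*=\min(1,F_{\max})/4$ and
$$a_i=\frac{a_*}{2}\Big(1+\cos\frac{i\pi}{2n}\Big),\qquad0\le i\le2n.$$
Apply Lemma 1 to the schedules $a_i(1+x_p)$ on $[0,\tau/2]$, and fix the resulting $p$. For signs $\sigma,\sigma'$, let $Z^{\sigma,\sigma'}(a,b)$ be $Z_F(\tau)$ for the input that equals $a(1+\sigma x_p)$ before $\tau/2$ and $b(2+\sigma'y_p)$ afterwards. These inputs are schedules when $a,b\in[0,a_*]$. Set
$$f(a,b)=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'Z^{\sigma,\sigma'}(a,b).$$
Lemma 1 gives $|f(a_i,b)|\le4\varepsilon$ for all $i$ and all $b\in[0,a_*]$. Bilinearity of the second derivative gives $\partial_a\partial_bf(0,0)=4B(x_p,y_p)$.

The function $f$ is holomorphic and bounded by $4e$ for $|a|,|b|<1$. Its Taylor polynomial $f_n$, of degree $n$ in each variable, is thus within $C4^{-n}$ of $f$ on $[0,a_*]^2$.

We use two classical inequalities in the supremum norm [13]. Bernstein's inequality states that $\|q'\|\le n\|q\|$ for trigonometric polynomials of degree $n$. After the substitution $a=a_*(1+\cos\vartheta)/2$, every $\vartheta\in[0,\pi]$ is within $\pi/(4n)$ of a node. So a polynomial of degree $n$ is bounded on $[0,a_*]$ by $(1-\pi/4)^{-1}$ times its largest modulus at the $a_i$. Hence $|f_n|\le C(\varepsilon+4^{-n})$ on $[0,a_*]^2$.

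Markov's inequality states that $\|q'\|\le2n^2\|q\|/a_*$ for polynomials of degree $n$ on $[0,a_*]$. Applying it in each variable and using (7), we get
$$c(nd)^{-2}\le Cn^4(\varepsilon+4^{-n}).$$
Since $4^{-n}\le d^{-4}$, the bound follows for large $d$. Monotonicity in $d$ covers the remaining values. ∎

### 3.2 A reduction that attains the rate

To match this bound, we simulate representative cells with $|\omega|\le W$ and treat faster cells by linear response.

*Proof of the upper bound in Theorem 1.* First consider one population with a prescribed real velocity field,
$$\dot\phi=\omega+\sum_{|k|\le2}c_k(t)e^{ik\phi},\qquad|c_k|\le C_0.$$
All constants below are uniform over such $c_k$ and over $t\le T$. Put $S(t)=\int_0^tc_0$ and $\psi=\phi-\omega t-S$.

*Step 1: the error of linear response.* For a time interval $I$, let $\Phi_I$ be the flow map of $\psi$, and put
$$\Gamma_I(\theta)=\sum_{k\ne0}\Gamma_{I,k}e^{ik\theta},\qquad\Gamma_{I,k}=\int_Ic_k(s)e^{ik(S(s)+\omega s)}ds.$$
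The number $|\Gamma_I|:=2\sum_k|\Gamma_{I,k}|$ bounds both $\Gamma_I$ and its derivative. We have $|\Gamma_I|\le C|I|$, and Plancherel's theorem gives $\int|\Gamma_I|^2d\omega\le C|I|$.

We estimate $r_I=\sup|\Phi_I-\mathrm{id}-\Gamma_I|$ by subdivision, as in Young's theory of integration [14]. If $I_1,I_2$ are the consecutive halves of $I$, then $\Phi_I=\Phi_{I_2}\circ\Phi_{I_1}$ gives
$$r_I\le r_{I_1}+r_{I_2}+|\Gamma_{I_2}|\,(|\Gamma_{I_1}|+r_{I_1}).$$
Let $\rho_n$ and $R_n$ be the sums of $r_I$ and $|\Gamma_I|^2$ over the $2^n$ equal subintervals of $[0,t]$. Then
$$\rho_{n-1}\le(1+C2^{-n})\rho_n+R_n.$$
Since $r_I\le C|I|^2$, we have $\rho_n\to0$, and so $\rho_0\le C\sum_{n\ge1}R_n$. Consequently,
$$\big|e^{i\psi(t)}-e^{i\theta}(1+i\Gamma_{[0,t]}(\theta))\big|\le C\sum_{n\ge0}R_n.\tag{8}$$
For $W\ge2$, the two bounds on $|\Gamma_I|$ give
$$\int_{|\omega|>W}g_PR_n\,d\omega\le C\min(W^{-2},2^{-n}).$$
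So the cells with $|\omega|>W$ contribute a total error $O(W^{-2}\log W)$ in (8).

*Step 2: the linear terms.* For $k\ne-1$, the term containing $\Gamma_{[0,t],k}$ contributes at most
$$\int_{|\omega|>W}g_P\,|z^P_{k+1}|\,|\Gamma_{[0,t],k}|\,d\omega=O(W^{-2}),$$
by (2) and the Cauchy–Schwarz inequality. The term $k=-1$ contributes $Y(t,\omega)=ie^{i(S+\omega t)}\Gamma_{[0,t],-1}$ to $e^{i\phi}$. It solves
$$\dot Y=i(\omega+c_0)Y+ic_{-1},\qquad Y(0)=0.$$
This function is bounded and holomorphic for $\operatorname{Im}\omega\ge0$, so $\int g_PY\,d\omega=Y(t,\omega_P+i\gamma_P)$. We arrive at
$$
\begin{aligned}
\mathbb E_Pe^{i\phi(t)}={}&e^{iS(t)}\,\mathbb E_P[e^{i(\theta+\omega t)};|\omega|>W]+Y(t,\omega_P+i\gamma_P)\\
&+\mathbb E_P[e^{i\phi(t)}-Y(t,\omega);|\omega|\le W]+O(W^{-2}\log W).
\end{aligned}\tag{9}
$$
The first expectation on the right is a fixed function of time.

*Step 3: representative cells.* By Gronwall's inequality, $e^{i\phi}-Y$ is bounded and holomorphic on a polydisc of fixed radius $r$ around every real point $(\omega,\theta)$. Cut $[-W,W]\times[0,2\pi)$ into $O(W)$ boxes of side at most $r/2$. On each box, the Taylor polynomial of degree $n=\lceil\log_2W\rceil$ in each variable has error $O(W^{-2})$.

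By Carathéodory's convex hull theorem, the restriction of $\mu_P$ to a box can be replaced by at most $(n+1)^2+1$ nonnegative point masses in its closure, without changing the integral of any such polynomial. These nodes and weights do not depend on the $c_k$.

We integrate $\phi$ and $Y$ at the nodes, together with $S$ and $Y(t,\omega_P+i\gamma_P)$. Formula (9) then predicts the order parameter with $O(W\log^2W)$ real variables and error $O(W^{-2}\log W)$.

*Step 4: closing the loop.* Use this construction for both populations. Compute the mean fields from the predictions $\widehat Z_P$, projected onto the closed unit disc so that the $c_k$ stay bounded. Let $\widetilde Z_P$ be the exact order parameters of populations driven by these mean fields. Then
$$|\widehat Z_P-\widetilde Z_P|\le CW^{-2}\log W,\qquad|\widetilde Z_P-Z_P|(t)\le C\int_0^t\sum_{P'}|\widehat Z_{P'}-Z_{P'}|\,ds.$$
Gronwall's inequality gives total error $O(W^{-2}\log W)$. For large $d$, take $W$ to be a small multiple of $d/\log^2d$. For the remaining $d$, use $\mathcal E_d\le1$. ∎

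### 3.3 Sorting cells by frequency

Over long times, meals can store information in the bulk of the population. We first build a schedule that moves cells from one cluster to the next when their frequency exceeds a chosen threshold. Frequency-dependent clustering by a common input was demonstrated for finite ensembles by Zlotnik, Nagao, Kiss and Li [15]. Here we need thresholds that are arbitrarily sharp and can be applied repeatedly.

A *block* is a piecewise constant schedule of finite duration. Its *nominal map* is the flow map of $\dot\phi=\omega_F+F(t)M(\phi)$.

**Lemma 3.** *Nominal maps are $C^1$-dense in the smooth orientation-preserving diffeomorphisms of the circle.*

*Proof.* Their closure is a semigroup. It contains all rotations, obtained by fasting, and the forward flow of $\omega_F+F_{\max}M$. By the Lie–Trotter product formula it contains the forward flow of $M$. Conjugation by rotations gives the forward flows of the translates of $M$. Since
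$$-M(\phi)=M(\phi+2\pi/3)+M(\phi+4\pi/3)-3\sigma_F,$$
it also contains the backward flow of $M$.

Glutsyuk and Rybnikov [16, Corollary 2.7] proved the following. If a smooth vector field on the circle has harmonics with greatest common divisor one and is not of the form $a\sin\phi+b\cos\phi+c$, then its flow and the rotations generate a $C^\infty$-dense subgroup of the orientation-preserving diffeomorphisms. This applies to $M$ because $A_1A_2\ne0$. ∎

**Lemma 4.** *Let $0<\beta\le1$. There are points $\chi_j=\chi_0+j\pi/2$ and positive constants $\delta\le\beta$, $w\le1$ and $C$, depending only on $\beta,M,\omega_F,F_{\max}$, with the following property. Define the clusters $\mathcal C_j=[\chi_j-\delta,\chi_j+\delta]$, with $j$ taken modulo $4$, and the band $\Omega=[\omega_F-w,\omega_F+w]$.*

*Fix a drive $H(t)$ with $|H|\le w$, a starting time, an index $j$ and an integer $n\ge1$. There is a schedule $\mathrm{Move}(j,\nu)$ that depends continuously on $\nu\in\Omega$, has duration at most $Cn$, and contains a designated fast. Its duration and the timing of the fast do not depend on $\nu$. Consider cells that start in a cluster and obey*
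$$\dot\phi=\omega+\operatorname{Im}(He^{-i\phi})+F(t)M(\phi)+e(t),\qquad\omega\in\Omega,\quad|e|\le\kappa\le w,\tag{10}$$
*where the disturbance $e(t)$ may differ between cells.*

*(a) At each instant of the fast, all these cells lie in one arc of length $2\beta$.*

*(b) A cell that starts in $\mathcal C_i$, $i\ne j$, ends in $\mathcal C_i$.*

*(c) Suppose that a cell starts in $\mathcal C_j$ and has $|e|\le\kappa'$ during the fast. Put $\Delta=\kappa'+\beta\kappa+2^{-n}$. The cell ends in $\mathcal C_{j+1}$ if $\omega>\nu+\Delta$, and in $\mathcal C_j$ if $\omega<\nu-\Delta$.*

*Proof.* We lift phases to $\mathbb R$, subtracting a common multiple of $2\pi$ after each block.

*Step 1: the blocks.* Choose $\chi_0$ so that $M(\chi_j)\neq0$ for all $j$. A *trial meal* has adjustable constant size $s\in[0,F_{\max}]$ and a fixed short duration. Choose the duration so that the nominal paths from $\chi_j$ stay within $\pi/8$ of $\chi_j$ and avoid the zeros of $M$. Their endpoints are strictly monotone in $s$ and fill an interval $I_j$ of positive length.

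Choose $\delta\le\min(\beta,\pi/16)$ so small that paths from $\mathcal C_j$ also avoid the zeros of $M$, and end within $|I_j|/4$ of the corresponding path from $\chi_j$. Define the wells and barriers
$$\mathcal W_j=[\chi_j-\tfrac\pi4+\delta,\ \chi_j+\tfrac\pi4-\delta],\qquad\mathcal B_j=[\chi_j+\tfrac\pi4-\delta,\ \chi_j+\tfrac\pi4+\delta].$$
Lemma 3 supplies blocks with the following nominal maps.

- *Hold* maps each $\mathcal W_i$ into $(\chi_i-\delta/2,\chi_i+\delta/2)$. Its derivative is below $1/2$ on each $\mathcal C_i$ and above $2$ on each $\mathcal B_i$.
- *Gather* maps the four clusters into one open arc of length $\beta$.
- *Scatter*, applied after Gather, returns every phase to within $\delta/4$ of where it started.
- *Select* maps the closed $|I_j|/3$-neighborhoods of the left and right endpoints of $I_j$ into the interiors of $\mathcal W_j$ and $\mathcal W_{j+1}$, respectively. For $i\ne j$, it maps the closed $|I_i|/3$-neighborhood of $I_i$ into the interior of $\mathcal W_i$.

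The neighborhoods in the last item are disjoint and their order is preserved, so such a diffeomorphism exists. The move is the sequence
$$n\text{ Holds},\quad\text{Gather},\quad\text{fast},\quad\text{Scatter},\quad\text{trial meal},\quad\text{Select},\quad n+1\text{ Holds}.$$
The fast lasts a time $\Theta$, a multiple of $2\pi/\omega_F$ chosen in Step 3 independently of $w$ and $n$.

By Gronwall's inequality, the map of each block under (10) is within $O(w)$ of its nominal map in $C^1$. After choosing $\Theta$, take $w$ so small that the following hold under (10):

- Hold, Gather and Select retain their properties.
- Gather, the fast and Scatter together move each phase by less than $\delta/2$.
- Trial paths from $\mathcal C_i$ avoid the zeros of $M$ and end within $|I_i|/3$ of the nominal path from $\chi_i$.
- $3w\Theta\le\beta/2$.

These properties give (a) and (b). They also keep every cell from $\mathcal C_j$ in $\mathcal W_j\cup\mathcal B_j\cup\mathcal W_{j+1}$ after Select and after each later Hold.

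*Step 2: setting the threshold.* Follow a reference cell with frequency $\nu$, no disturbance, and initial phase $\chi_j$. Its final phase is continuous in $(s,\nu)$ and strictly monotone in $s$. It lies in $\mathcal C_j$ for one extreme value of $s$ and in $\mathcal C_{j+1}$ for the other.

Hence a unique size $s(\nu)$, continuous in $\nu$, makes the final phase $\chi_j+\pi/4$. This defines $\mathrm{Move}(j,\nu)$. Since Hold maps each well into itself, the reference cell lies in $\mathcal B_j$ after Select and after every later Hold.

*Step 3: sharpness.* Let $\omega>\nu+\Delta$; the other case is symmetric. Let $D$ be the lead of the cell over the reference cell. The cell obeys the reference equation with the extra term $\omega-\nu+e(t)\ge-\kappa$.

By comparison and Gronwall's inequality, there is $C_1\ge1$, independent of $\Theta,w,n$, with the following property. On each block other than the fast, the reference map has derivative in $[1/C_1,C_1]$, and the extra term lowers the endpoint by at most $C_1\kappa$.

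Initially $|D|<1$. Each of the first $n$ Holds gives
$$D_{\rm new}\ge\tfrac12\min(D,0)-C_1\kappa.$$
After Gather, therefore, $D\ge-C_2(\kappa+2^{-n})$, where $C_2$ depends only on $C_1$.

During the fast, the extra term is at least $\beta(\kappa+2^{-n})$, and the drive has Lipschitz constant at most $w$. Since $e^{w\Theta}\le2$, at the end of the fast
$$D\ge(\beta\Theta/2-2C_2)(\kappa+2^{-n}).$$
Each of the next three blocks turns a positive lead $D$ into at least $D/C_1-C_1\kappa$. We can thus choose $\Theta$, depending only on $\beta$, $C_1$ and $\omega_F$, so that $D\ge C_1\kappa+2^{-n}$ after Select.

While the cell is in $\mathcal B_j$, each Hold at least doubles $D-C_1\kappa$. The barrier has length less than one, so the cell is outside it after at most $n$ Holds. Its lead is positive when this first happens, so it is in $\mathcal W_{j+1}$. The remaining Holds put it in $\mathcal C_{j+1}$. ∎

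### 3.4 Storing and recalling a meal history

We now combine moves into two histories that a reduction cannot tell apart, but that a common continuation sends to opposite phases.

Fix $\beta$. Choose $\lceil1/\beta\rceil$ disjoint open arcs. For each arc, Lemma 3 gives a block that maps its complement into the interior of $\mathcal C_0$. Decrease $w$ so that this remains true under (10). One of the arcs has initial mass at most $\beta$, and we call its block the *reset*.

An *ideal* move sends a cell from $\mathcal C_j$ to $\mathcal C_{j+1}$ exactly when $\omega>\nu$, and changes no other cluster membership. A *flip at $\nu$* consists of the moves with $j=0,2,1,3$, in this order, all with threshold $\nu$. Ideally it exchanges $\mathcal C_0$ and $\mathcal C_2$ for $\omega>\nu$ and fixes them for $\omega\le\nu$.

We parametrize sign patterns by a sphere, as in the Hobby–Rice theorem [17]. For $p=(p_0,\dots,p_d)\in S^d$, cut $\Omega$ into consecutive intervals of lengths $2wp_i^2$, with left endpoints $\nu_i$. The program $\Pi_p$ performs, for $i=0,\dots,d$, flips at
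$$\nu_i\qquad\text{and}\qquad\nu_i+2w\max(p_i,0)^2.$$
It has $8(d+1)$ moves, depends continuously on $p$, and has a duration independent of $p$. Apart from endpoints, it ideally exchanges $\mathcal C_0$ and $\mathcal C_2$ on exactly those intervals where $p_i>0$. Consequently,
$$
\begin{aligned}
\text{reset},\ \Pi_p,\ \Pi_p&\quad\text{ideally leaves the cells in }\mathcal C_0,\\
\text{reset},\ \Pi_{-p},\ \Pi_p&\quad\text{ideally leaves the cells in }\mathcal C_2.
\end{aligned}\tag{11}
$$
Each move is tuned for its own starting time. The last program is the same schedule in both lines.

Call a cell *lost* if $\omega\notin\Omega$, if it misses $\mathcal C_0$ at the reset, or if some move treats it differently from the ideal move. Suppose that the lost mass is at most $q$ in each run (11), for every $p$. At the end, $\operatorname{Re}(e^{-i\chi_0}Z_F)$ is at least $1-\beta-2q$ in the first run and at most $-(1-\beta-2q)$ in the second. Lemma 1, applied to the histories "reset, $\Pi_p$", gives
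$$\mathcal E_d(T)\ge1-\beta-2q\qquad\text{for }T\ge C_\beta(d+1)n.\tag{12}$$

*Proof of Theorem 2(a).* Since $K_{FF}=K_{FL}=0$, the drive $H=K_{LF}e^{i\alpha}Z_L$ does not depend on the schedule. Take $\beta=\varepsilon/7$ and $w_0=\beta w$. Lemma 4 applies with $\kappa=\kappa'=0$.

The mass outside $\Omega$ is at most $\gamma_F/w\le\beta$, and the reset loses at most a further $\beta$. Every other lost cell has frequency within $2^{-n}$ of one of the $d+2$ interval endpoints. Since $g_F\le1/(\pi\gamma_F)$, these cells have mass at most $(d+2)2^{-n}/\gamma_F$. Taking
$$n=\Big\lceil\log_2\frac{d+2}{\beta\gamma_F}\Big\rceil$$
gives $q\le3\beta$, and (12) proves the claim. ∎

*Proof of Theorem 2(b).* The drive is again a fixed function of time. Choose $W$ so that the mass outside $[-W,W]$ is at most $\varepsilon/3$. Cut $[-W,W]\times[0,2\pi]$ into an $N_1\times N_2$ grid, and simulate one cell per box, weighted by the mass of the box.

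The lifted phase $\phi(t;\omega,\theta)$ increases in both $\omega$ and $\theta$. Its total increase is $2\pi$ in $\theta$ and at most $(2W+C)T$ in $\omega$. By telescoping, its oscillations over the boxes sum to at most $N_2(2W+C)T+2\pi N_1$. Each box has mass at most $2W/(\pi\gamma_FN_1N_2)$. The error is therefore at most
$$\frac\varepsilon3+\frac{2W}{\pi\gamma_F}\Big(\frac{(2W+C)T}{N_1}+\frac{2\pi}{N_2}\Big).$$
This is at most $\varepsilon$ for suitable $N_1=O(T)$ and $N_2=O(1)$. ∎

### 3.5 Restoring the coupling

With coupling, the two runs in (11) have different mean fields and hence different effective thresholds. The fast in Lemma 4 controls this difference, because cells gathered in a short arc exert little force on one another.

*Proof of Theorem 3.* Fix $\beta$ and put $n=\lceil\log_2(1/(\beta\lambda))\rceil$. Below, $C$ denotes constants independent of $\beta$ and $\lambda$.

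Tune the moves to the drive
$$H=K_{LF}e^{i\alpha}Z_L^0,\qquad Z_L^0(t)=\mathbb E_Le^{i(\theta+\omega t)},$$
which does not depend on the schedule. Every central phase differs from $\theta+\omega t$ by at most $C\lambda t$. The runs (11) last at most $C_\beta(d+1)n$, so $|Z_L-Z_L^0|\le\beta$ throughout them once $\lambda$ is small.

A peripheral cell then has the disturbance
$$e(t)=K_{FF}\operatorname{Im}(Z_Fe^{-i\phi})+K_{LF}\operatorname{Im}\big(e^{i\alpha}(Z_L-Z_L^0)e^{-i\phi}\big).$$
Thus $|e|\le\kappa:=C\lambda$, and Lemma 4 applies for small $\lambda$.

Let $q_i$ be the mass lost by the end of move $i$ in either run. For small $\lambda$ we have $q_0\le2\beta$. During the fast of the next move, all cells not yet lost lie in an arc of length $2\beta$, by Lemma 4(a). For these cells,
$$|e|\le K_{FF}(2\beta+q_i)+K_{LF}\beta\le C\lambda(\beta+q_i).$$
Lemma 4(c) therefore applies with $\Delta\le C\lambda(\beta+q_i)$. Since $g_F\le C/\lambda$,
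$$q_{i+1}\le q_i+C(\beta+q_i).$$
After $16(d+1)$ moves, the lost mass is at most $3(1+C)^{16(d+1)}\beta$. Choose $\beta$ so that $\beta+2q\le\varepsilon$, and then choose $\lambda_0$. The claim follows from (12). ∎

## 4 Discussion

With sinusoidal responses and an incoherent start, four variables describe the two populations exactly. Once the response to food also has a second harmonic, however small, the best worst-case error over a fixed horizon falls only as $d^{-2}$, up to logarithms. In the regime of Theorem 2, the peripheral tissue can store an arbitrarily long pattern in the arrangement of its phases by frequency. Later meals convert that pattern into a collective phase difference of about half a cycle.

These bounds do not show that the predictions of [4] are inaccurate for the particular schedules studied there. They limit the guarantees that any closure can offer across all schedules. A schedule optimized in a small model should therefore be checked against the population model.

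Several questions remain. First, the lower bound in Theorem 1 uses rapidly switching meals and the far tails of the Lorentzian. Theorem 2(a) needs neither: it uses cells near the mean frequency, a list of blocks that does not grow with $d$, and one meal of adjustable size. Its blocks may nevertheless be long, and that size must be tuned precisely.

Second, our smallness thresholds are not explicit, and Theorems 2 and 3 are not claimed for the default parameters of [4]. We have not determined whether the long-horizon error stays bounded away from zero as $d\to\infty$ at fixed $K_{FF}>0$. Third, logarithmic gaps remain in both the accuracy and the horizon bounds. Finally, independent cellular noise should erase fine patterns, and it would be useful to know how many variables are needed at a given noise level.

## References

1. C. Dibner, U. Schibler and U. Albrecht, The mammalian circadian timing system: organization and coordination of central and peripheral clocks. *Annu. Rev. Physiol.* **72**, 517–549 (2010).
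2. E. Ott and T. M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators. *Chaos* **18**, 037113 (2008).
3. Z. Lu et al., Resynchronization of circadian oscillators and the east-west asymmetry of jet-lag. *Chaos* **26**, 094811 (2016).
4. Y. Huang, Y. Zhang and R. Braun, A minimal model of peripheral clocks reveals differential circadian re-entrainment in aging. arXiv:2212.13579 (2022).
5. K. M. Hannay, D. B. Forger and V. Booth, Macroscopic models for networks of coupled biological oscillators. *Sci. Adv.* **4**, e1701047 (2018).
6. K. M. Hannay, V. Booth and D. B. Forger, Macroscopic models for human circadian rhythms. *J. Biol. Rhythms* **34**, 658–671 (2019).
7. D. S. Goldobin and A. V. Dolmatova, Ott-Antonsen ansatz truncation of a circular cumulant series. *Phys. Rev. Research* **1**, 033139 (2019).
8. R. Tönjes and A. Pikovsky, Low-dimensional description for ensembles of identical phase oscillators subject to Cauchy noise. *Phys. Rev. E* **102**, 052315 (2020).
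9. K. Tokunaga, Low-dimensional reduction theory for populations of globally coupled phase oscillators with multiharmonic coupling: a method based on OPUC theory. arXiv:2604.14611 (2026).
10. K. Tokunaga, Low-dimensional reduction theory for populations of phase oscillators with a Gaussian frequency distribution. arXiv:2608.27436 (2026).
11. E. Ott, J. H. Platig, T. M. Antonsen and M. Girvan, Echo phenomena in large systems of coupled oscillators. *Chaos* **18**, 037115 (2008).
12. R. A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation. *Manuscripta Math.* **63**, 469–478 (1989).
13. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995).
14. L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67**, 251–282 (1936).
15. A. Zlotnik, R. Nagao, I. Z. Kiss and J.-S. Li, Phase-selective entrainment of nonlinear oscillator ensembles. *Nat. Commun.* **7**, 10788 (2016).
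16. A. Glutsyuk and L. Rybnikov, On families of differential equations on two-torus with all phase-lock areas. *Nonlinearity* **30**, 61–72 (2017). Numbering follows arXiv:1505.06975.
17. C. R. Hobby and J. R. Rice, A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* **16**, 665–670 (1965).
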